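# A CONSTANT-FACTOR INDEX THEOREM FOR UNDISCOUNTED MARKOVIAN BANDITS WITH AVERAGE-VALUE-AT-RISK CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent finite Markov chains, one of which is advanced in each step at a positive cost determined by its state. The process ends when the chains that have reached their targets contain a basis of a given matroid. We show that an index theorem holds, up to absolute constants, for the whole upper tail of the undiscounted total cost $C$: one index policy $\sigma$ satisfies $\mathbb P^\sigma(C>40t)\le 3\,\mathbb P^\pi(C>t)$ for all $t>0$ and all history-dependent policies $\pi$. Hence $\sigma$ minimizes the Average-Value-at-Risk ($AVaR_\tau$) up to the factor 120 at all levels $\tau$ simultaneously. For rational data, a variant takes its decisions in polynomial time and attains the factor 124 at all levels up to a prescribed one. When one target suffices, a second index policy is optimal in stochastic order up to the factor $4+2\sqrt2$, and no factor below 4 can be guaranteed at all levels. If the cost is discounted and the discount factor is part of the input, no deterministic polynomial-time policy attains a constant factor unless P = NP.

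**Key words:** Markov Decision Problem, Average-Value-at-Risk, Multi-armed bandit, Index policy, Stochastic order.

**AMS subject classifications:** 90C40, 60G40, 68W25, 91B06.

## 1. Introduction

Bäuerle & Ott (2011) showed that the $AVaR_\tau$ of the total cost of a Markov Decision Process (MDP) can be minimized by adding a budget to the state and then optimizing over its initial value. Bäuerle & Glauner (2021) extended this to spectral risk measures. Bäuerle & Ott also point out the drawbacks of the method. The outer problem is not convex, the policy changes with $\tau$, and the principle of optimality fails on the original state space.

These drawbacks matter most for models which are solvable only because they decompose. The main example is the Markovian bandit, whose state space grows exponentially with the number of arms. Its expected cost is minimized by comparing indices of single arms (Gittins (1979)). This remains true if one plays until some arm reaches a target (Weitzman (1979), Dumitriu et al. (2003)), or until the finished arms form a basis of a matroid (Gupta et al. (2019)). A common budget couples the arms and destroys the decomposition.

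Some index results beyond the mean are known, see the survey of Scully & Terenin (2025). Denardo et al. (2007, 2013) prove an index theorem for one fixed exponential utility. Malekipirbazari & Çavuş (2021) propose indices for nested risk measures, and Harlev et al. (2025) use a Gittins policy to optimize the asymptotic tail of the response time in a queue. For bandits with a budget there are constant-factor approximations of the expected reward (Guha & Munagala (2013)). However, a constant fraction of the best success probability gives no control of a small failure probability, which is what the $AVaR_\tau$ requires.

In this paper we prove an approximate index theorem for the $AVaR_\tau$ of the undiscounted total cost in the matroid model, with finite arms and positive state-dependent costs. A fictitious prize is offered for finishing an arm. The index of a state is the largest risk aversion at which a player would still play that arm for the prize. The prize is doubled when it has not led to success. The resulting policy does not depend on $\tau$, and it is optimal at all levels up to a factor which does not depend on the arms or on the matroid. The Gittins policy has no such guarantee.

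The mere existence of a policy which is good at all levels can be obtained by doubling a budget and solving an exponentially large MDP for each value. What is new, to our knowledge, is that indices of single arms suffice and that a constant factor can be reached in polynomial time.

Several tools are borrowed. The use of running maxima of fair prizes goes back to Weber (1992). For fixed risk aversion our fair prizes correspond to the indices of Denardo et al. (2007). The critical risk aversion of a gamble is Lundberg's adjustment coefficient, whose reciprocal is the riskiness of Aumann & Serrano (2008). Doubling and the constant 4 are known from online bidding (Chrobak et al. (2008)). The main new step is a family of supermartingales, one for each risk aversion, which all control the same policy and whose initial values bound the tail of every other policy from below.

Section 2 introduces the model. Section 3 contains the index theorem and its computational version. In Section 4 we sharpen the result for one target and prove the lower bound 4. Section 5 treats discounting, and Section 6 gives a numerical example.

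## 2. A Markovian Bandit with Average-Value-at-Risk Criteria

There are $d$ independent Markov chains, called *arms*, with given initial states. Arm $i$ moves in $E_i\cup\{\partial\}$ with transition probabilities $p(x,y)$, where the sets $E_i$ are finite and disjoint. We put $E:=\bigcup_iE_i$. Each arm starts in $E$ and, if played long enough, reaches the *target* $\partial$ almost surely from every state. It is then *finished*.

In each step one unfinished arm is played. If its state is $x$, the cost $c(x)>0$ is paid and the arm makes one transition. The other arms do not move. Let $c_{\min}:=\min_xc(x)$.

A matroid of rank $k\ge1$ on $\{1,\dots,d\}$ is given, and the process ends as soon as the finished arms contain a basis. For example, one may have to complete any $k$ of $d$ multi-stage projects, or the edges of a spanning tree. An arm is *admissible* if it is not in the span of the finished arms.

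We write $C$ for the total cost and $\Pi$ for the set of all history-dependent, possibly randomized policies. The cost $C$ is at most the cost $\bar C$ of finishing all arms, which has a finite exponential moment.

**Definition 2.1.** For an integrable random variable $X$ and $\tau\in(0,1)$ let
$$VaR_\tau(X):=\inf\{x:\mathbb P(X\le x)\ge\tau\},\qquad AVaR_\tau(X):=\frac1{1-\tau}\int_\tau^1VaR_a(X)\,da .$$

We use the following representation from Rockafellar & Uryasev (2002), in which the minimum is attained at $s=VaR_\tau(X)$:
$$AVaR_\tau(X)=\min_{s\in\mathbb R}\Big\{s+\frac1{1-\tau}\mathbb E[(X-s)^+]\Big\}.\tag{2.1}$$

Our benchmark is
$$u(t):=\inf_{\pi\in\Pi}\mathbb P^\pi(C>t),\qquad t>0 .$$
Note that the infimum may use a different policy for every $t$.

## 3. Approximate Solution of the General Problem

We begin with a stopping problem for a single arm. Let $(X_n)$ be its chain, $(\mathcal F_n)$ its filtration and $K_n:=c(X_0)+\dots+c(X_{n-1})$. Stopping times of an arm never exceed its hitting time of $\partial$. For a risk aversion $\lambda>0$, a prize $g\ge0$ and $x\in E$ define
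$$R_{\lambda,g}(x):=\inf_{T\ge1}\mathbb E_x\Big[e^{\lambda(K_T-g\mathbf 1\{X_T=\partial\})}\Big],\qquad A(\lambda,g):=\{x\in E:R_{\lambda,g}(x)\le1\}.$$
Let $v_{\lambda,g}:=\min\{1,R_{\lambda,g}\}$ on $E$ and $v_{\lambda,g}(\partial):=e^{-\lambda g}$.

**Lemma 3.1.** *It holds that:*

a) $e^{-\lambda g}\le v_{\lambda,g}\le1$ *and* $R_{\lambda,g}(x)=e^{\lambda c(x)}\sum_yp(x,y)v_{\lambda,g}(y)$.

b) $R_{\lambda,g}(x)$ *is continuous and non-increasing in $g$. The set $A(\lambda,g)$ increases with $g$ and decreases with $\lambda$. On this set $c(x)\le g$.*

c) *Let $T$ be a stopping time not exceeding the exit time from $A(\lambda,g)$, and let $\chi:=\mathbf 1\{X_T\in A(\lambda,g)\cup\{\partial\}\}$. Then $\mathbb E_x[e^{\lambda(K_T-g\chi)}]\le v_{\lambda,g}(x)$. Moreover, for $0\le\theta\le\lambda$,*
$$\mathbb E_x\big[e^{\theta(K_T-K_S-g\chi)}\,\big|\,\mathcal F_S\big]\le1\quad\text{for all stopping times }S\le T.\tag{3.1}$$

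*Proof.* We have $R_{\lambda,g}(x)\ge e^{\lambda(c(x)-g)}$. This gives the bounds in a) and the last claim of b). The equation in a) follows by conditioning on the first transition. For $g\le g'$ we have $e^{-\lambda(g'-g)}R_{\lambda,g}\le R_{\lambda,g'}\le R_{\lambda,g}$. For $0<\theta\le\lambda$ Jensen's inequality gives $R_{\theta,g}\le R_{\lambda,g}^{\theta/\lambda}$. This proves b).

By a), the process $e^{\lambda K_{n\wedge T}}v_{\lambda,g}(X_{n\wedge T})$ is a non-negative martingale, and $v_{\lambda,g}(X_T)\ge e^{-\lambda g\chi}$. Optional stopping yields
$$\mathbb E_x[e^{\lambda(K_T-K_S-g\chi)}|\mathcal F_S]\le v_{\lambda,g}(X_S)\le1.$$
Jensen's inequality completes c). □

**Definition 3.2.** The *index* of $x\in E$ at prize $g$ is
$$\Lambda(x,g):=\sup\{\lambda\in2^{\mathbb Z}:x\in A(\lambda,g)\}\in[0,\infty],\qquad\sup\emptyset:=0 .$$
The *index policy* $\sigma$ works in phases, the first of which has prize $g_0:=c_{\min}/2$. A phase with prize $g$ proceeds as follows.

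1. Choose an admissible arm with the largest index $\ell$. If $\ell=0$, the phase ends.
2. Play this arm as long as its index is at least $\ell$. We call this a *run*. Then return to step 1.
3. The phase ends immediately, even within a run, when an arm finishes or when the cost of the phase is at least $4g$.

The next phase has prize $g_0$ if an arm has finished, and prize $2g$ otherwise.

A phase costs at most $5g$ by Lemma 3.1 b). Since $A(\lambda,g)=E$ for some small $\lambda$ and all large $g$, the process ends almost surely after finitely many phases. The states in which a run is continued form the set $A(\ell,g)$. If $\ell=\infty$, this is to be read as $A(\lambda,g)$ for any sufficiently large $\lambda$, which makes sense because $E$ is finite.

Next we construct a potential, which is used only in the analysis. Fix $t>0$ and $\lambda>0$. The *grade* of $x\in E$ is its fair prize, capped at $2t$:
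$$\gamma(x):=\min\big\{2t,\ \inf\{g:x\in A(\lambda,g)\}\big\}>0,\qquad\gamma(\partial):=0 .$$
For $0\le r<2t$ we have $A(\lambda,r)=\{x\in E:\gamma(x)\le r\}$. Let $T_r$ be the exit time from this set and
$$H_r(x):=\mathbb E_x\big[e^{\lambda K_{T_r}};\,X_{T_r}\neq\partial\big].$$
Then $H_r(\partial)=0$, $H_r(x)=1$ if $\gamma(x)>r$, and
$$H_r(x)=e^{\lambda c(x)}\sum_yp(x,y)H_r(y),\qquad x\in A(\lambda,r).\tag{3.2}$$
Lemma 3.1 c) gives $H_r\le v_{\lambda,r}\le1$. Hence, for $r<r'<2t$,
$$H_{r'}(x)=\mathbb E_x[e^{\lambda K_{T_r}}H_{r'}(X_{T_r})]\le H_r(x).$$
Thus $r\mapsto H_r(x)$ is a non-increasing, right-continuous step function.

The *mark* of an arm is the largest grade of the states it has visited, including the present one. For an arm with state $x$ and mark $m$, let $\nu_{x,m}$ be the finitely supported probability measure on $[m,2t]$ with
$$\nu_{x,m}((r,2t])=H_r(x),\qquad m\le r<2t .$$
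In particular $\nu_{\partial,m}=\delta_m$. If the arms have states $x_i$ and marks $m_i$, the *potential* is
$$\Phi^\lambda:=\int f\ d(\nu_{x_1,m_1}\otimes\dots\otimes\nu_{x_d,m_d}),\qquad f(z):=\mathbf 1\Big\{\sum_{i\in B}z_i\ge2t\text{ for every basis }B\Big\}.$$
We denote its initial value by $\Phi^\lambda_0$. The function $f$ is non-decreasing in each coordinate.

**Lemma 3.3.** *Let $0\le\theta\le\lambda$. Suppose that after some history one arm is played until a stopping time $T$, and that (3.1) holds for some $g\ge0$ and some $\mathcal F_T$-measurable $\chi\in\{0,1\}$. Then, given this history,*
$$\mathbb E\big[e^{\theta(K_T-g\chi)}\,\Phi^\lambda_{\rm after}\big]\le\Phi^\lambda_{\rm before}.$$
*In particular $\Phi^\lambda$ is a supermartingale under every policy.*

*Proof.* Let the arm start with state $x$ and mark $m$, and let $\nu'$ be its measure at time $T$. The other arms do not move. So the potential is the integral of a fixed non-negative, non-decreasing function with respect to the measure of this arm. On the finitely many relevant points of $[m,2t]$, such a function is a non-negative combination of the constant 1 and of indicators of intervals $(r,2t]$ with $m\le r<2t$. For the constant, the claim is (3.1) with $S=0$.

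For an interval $(r,2t]$ put $S:=T\wedge T_r$. We claim that
$$\nu'((r,2t])\le H_r(X_S).$$
If $\gamma(X_S)>r$, the right-hand side is 1. Otherwise $X_S\in A(\lambda,r)\cup\{\partial\}$. Then $S=T$, the mark is still at most $r$, and equality holds.

Using first (3.1), and then $\theta\le\lambda$ and (3.2), we obtain
$$\mathbb E\big[e^{\theta(K_T-g\chi)}\nu'((r,2t])\big]\le\mathbb E\big[e^{\theta K_S}H_r(X_S)\big]\le\mathbb E\big[e^{\lambda K_S}H_r(X_S)\big]\le H_r(x).$$
The last statement is the case $\theta=0$, $T=1$. □

The initial potential bounds the tail of every policy from below.

**Lemma 3.4.** *It holds that $\Phi_0^\lambda\le(1+e^{\lambda t})\,u(t)$.*

*Proof.* Put
$$\mu_{x,m}:=\nu_{x,m}-\big(1-v_{\lambda,m}(x)\big)\delta_m .$$
This measure is non-negative. For $m<2t$ this follows from $H_m\le v_{\lambda,m}$, and for $m=2t$ it is clear. Define $\Psi$ like $\Phi^\lambda$, with $\mu$ in place of $\nu$. Then $\Psi\le\Phi^\lambda$.

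For $x\in E$ we have $R_{\lambda,g}(x)>1$ when $g<\gamma(x)$. By continuity,
$$v_{\lambda,g}(x)=1\quad\text{for }g\le\gamma(x).\tag{3.3}$$
In particular the initial value of $\Psi$ is $\Phi_0^\lambda$.

Suppose that an arm with state $x$ and mark $m$ is played. If it moves to $y$, its new mark is $m_y:=\max\{m,\gamma(y)\}$. By (3.3) we have $v_{\lambda,m_y}(y)=v_{\lambda,m}(y)$, and $\mu_{y,m_y}((r,2t])=H_r(y)$ for all $r\in[m,2t)$. Therefore the measure
$$e^{\lambda c(x)}\sum_yp(x,y)\,\mu_{y,m_y}$$
on $[m,2t]$ has total mass $R_{\lambda,m}(x)\ge v_{\lambda,m}(x)$. By (3.2) it agrees with $\mu_{x,m}$ on $(m,2t]$. So it dominates $\mu_{x,m}$. It follows that $e^{\lambda\cdot(\text{cost so far})}\Psi$ is a submartingale under every policy.

Let $\pi\in\Pi$. By conditioning on its randomization we may assume that it is deterministic. Stop when the process ends, or just before the first play which would raise the cost above $t$. This takes a bounded number of steps. The second case is the event $G:=\{C>t\}$.

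Outside $G$ the finished arms contain a basis $B$. Since $\mu_{\partial,m}=e^{-\lambda m}\delta_m$, we then have $\Psi\le e^{-\lambda\sum_Bm_i}\Phi^\lambda$. Moreover $\Phi^\lambda=0$ unless $\sum_Bm_i\ge2t$. Hence $\Psi\le z^2\Phi^\lambda$ outside $G$, where $z:=e^{-\lambda t}$.

At the stopping time the submartingale property and Lemma 3.3 give
$$z\,\Phi_0^\lambda\le\mathbb E^\pi[\Psi]\le(1-z^2)\,\mathbb E^\pi[\Phi^\lambda;G]+z^2\,\mathbb E^\pi[\Phi^\lambda]\le(1-z^2)\,\mathbb P^\pi(G)+z^2\Phi^\lambda_0 .$$
Solving for $\Phi_0^\lambda$ yields the statement. □

Now we can prove the main result.

**Theorem 3.5.** *In the model of Section 2 the index policy satisfies:*

a) $\mathbb P^\sigma(C>40t)\le3\,u(t)$ *for all* $t>0$.

b) $AVaR^\sigma_\tau(C)\le120\,\inf_{\pi\in\Pi}AVaR_\tau^\pi(C)$ *for all* $\tau\in(0,1)$.

*Proof.* Fix $t>0$. For $\theta\in2^{\mathbb Z}$ we call a phase with prize $g$ *$\theta$-blocked* if, at one of its executions of step 1, no admissible arm is in $A(\theta,g)$.

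The phases fall into $k$ *rounds*, each of which ends when an arm finishes. The first phase of a round is $\theta$-blocked because $g_0<c_{\min}$. Let $b_j$ be the largest prize of a $\theta$-blocked phase in round $j$, and put
$$D_\theta:=\sum_{j=1}^kb_j,\qquad W_\theta:=\sum_{\text{phases not }\theta\text{-blocked}}(\text{cost}-\text{prize}).$$

*Step 1: We show that*
$$W_\theta\ge C/2-7D_\theta.\tag{3.4}$$
Consider round $j$. Let $C_j$ be its cost and $U_j$ the cost of its unblocked phases. The prizes of its blocked phases sum to at most $2b_j-g_0$. Hence $U_j\ge C_j-10b_j$.

An unblocked phase other than the last one of the round costs at least four times its prize. So the prizes of these phases sum to at most $U_j/4$. The last prize of the round equals $g_0$ plus the sum of all earlier ones, and is therefore at most $U_j/4+2b_j$. The round thus contributes at least $U_j/2-2b_j\ge C_j/2-7b_j$ to $W_\theta$.

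*Step 2: With $\Phi^\lambda_*$ denoting the final potential, we show for $\lambda\ge\theta$ that*
$$\mathbb E^\sigma\big[e^{\theta W_\theta}\Phi_*^\lambda\big]\le\Phi_0^\lambda,\qquad\mathbb E^\sigma\big[e^{\theta W_\theta}\big]\le1.\tag{3.5}$$
Consider a run which starts while its phase has not yet been found $\theta$-blocked. Its index $\ell$ is at least $\theta$, so it satisfies (3.1) with $\chi$ defined by the set $A(\ell,g)$. Give such a run the weight $e^{\theta(K_T-g\chi)}$, and give every other run the weight 1.

By Lemma 3.3, the product of the weights so far and the current potential is a non-negative supermartingale along the runs. By (3.1) the same is true of the product of the weights alone.

If $\chi=1$, the run has finished its arm or has been interrupted, and so it ends the phase under rule 3. In an unblocked phase the weights therefore multiply to at least $e^{\theta(\text{cost}-\text{prize})}$. In a blocked phase every weighted run is followed by step 1. It has $\chi=0$, so the weights multiply to at least 1. Fatou's lemma gives (3.5).

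*Step 3: We show for $\lambda\in2^{\mathbb Z}$ that*
$$D_\lambda\ge2t\quad\text{implies}\quad\Phi_*^\lambda=1.\tag{3.6}$$
Here the $b_j$ refer to $\theta=\lambda$. Let $F_j$ be the set of the $j-1$ arms finished before round $j$. At some moment of round $j$, no arm outside the span of $F_j$ is in $A(\lambda,b_j)$. All these arms have final mark at least $\min\{b_j,2t\}$.

A basis $B$ has at least $k-j+1$ elements outside the span of $F_j$. We can therefore choose distinct $i_k,\dots,i_1\in B$, in this order, with $i_j$ outside the span of $F_j$. The final marks satisfy
$$\sum_{i\in B}m_i\ge\sum_j\min\{b_j,2t\}\ge2t.$$
Since $\nu_{x,m}$ is concentrated on $[m,2t]$, (3.6) follows.

*Step 4: Conclusion.* Choose $\lambda_0\in2^{\mathbb Z}$ with $a:=\lambda_0t\in[0.3,0.6)$, and put $\lambda_j:=2^j\lambda_0$. By (3.6) and Lemmas 3.3 and 3.4,
$$\mathbb P^\sigma(D_{\lambda_0}\ge2t)\le(1+e^a)\,u(t).$$
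On $\{C>40t,\ D_{\lambda_j}<2t\}$ we have $W_{\lambda_j}\ge6t$ by (3.4). Applying (3.5) with $\theta=\lambda_j$ and $\lambda=\lambda_{j+1}$, together with (3.6) and Lemma 3.4, we get
$$\mathbb P^\sigma\big(C>40t,\ D_{\lambda_j}<2t\le D_{\lambda_{j+1}}\big)\le e^{-6\lambda_jt}\big(1+e^{2\lambda_jt}\big)u(t).$$
There remains the event that $C>40t$ and $D_{\lambda_j}<2t$ for all $j$. By the second part of (3.5) its probability is at most $e^{-6\lambda_jt}$ for every $j$, hence zero.

Altogether $\mathbb P^\sigma(C>40t)\le\psi(a)u(t)$ with
$$\psi(a):=1+e^a+\sum_{j\ge0}\big(e^{-6\cdot2^ja}+e^{-4\cdot2^ja}\big).$$
The function $\psi$ is convex, and both $\psi(0.3)$ and $\psi(0.6)$ are below $2.95$. This proves a).

Integrating a) gives $\mathbb E^\sigma[(C-40s)^+]\le120\,\mathbb E^\pi[(C-s)^+]$ for $s\ge0$ and $\pi\in\Pi$. Now take $s=VaR_\tau^\pi(C)$ and apply (2.1) to obtain b). □

**Remark 3.6.** Part b) carries over to every supremum of mixtures of the $AVaR_\tau$. These include the spectral risk measures and all law-invariant coherent risk measures with a representation as in Kusuoka (2001).

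The policy is also time-consistent in an approximate sense. Whenever an arm finishes, $\sigma$ continues as the index policy of the remaining problem. So Theorem 3.5 holds again for the remaining cost, conditionally on the history and at every level.

For the computational version, let all data be rational and let the matroid be given by a polynomial-time independence test.

**Theorem 3.7.** *For rational $\tau_0\in(0,1)$ there is a deterministic policy $\tilde\sigma$ with*
$$AVaR_\tau^{\tilde\sigma}(C)\le124\,\inf_{\pi\in\Pi}AVaR^\pi_\tau(C)\quad\text{for all }\tau\in(0,\tau_0],$$
*each decision of which is computable in time polynomial in the binary length of the data and of $\tau_0$.*

*Proof.* The moments $\mathbb E\bar C$ and $\mathbb E\bar C^2$ are obtained from linear equations for the single arms. Choose a rational $\delta\in(0,1)$ of polynomial length with $2(\delta\,\mathbb E\bar C^2)^{1/2}\le(1-\tau_0)c_{\min}$. Put $\bar t:=\mathbb E\bar C/\delta$ and $\eta:=1.01$.

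We retain only the pairs $(\lambda,g)\in2^{\mathbb Z}\times g_02^{\mathbb N_0}$ with
$$g\le22\bar t,\qquad\lambda\ge\frac1{4\bar t},\qquad\lambda g\le22\big(1+\lceil\log_2(1/\delta)\rceil\big).$$
There are polynomially many. For each of them choose $\tilde g\in[g/\eta,g]$ and costs $\tilde c(x)\in[c(x),\eta c(x)]$ such that $e^{-\lambda\tilde g}$, and $e^{\lambda\tilde c(x)}$ for all $x$ with $c(x)\le g$, are rationals of polynomial length. Let $\tilde A(\lambda,g)$ be the set $A(\lambda,\tilde g)$ for the costs $\tilde c$.

By Lemma 3.1 a) and optional stopping, the corresponding value function is the largest $v\le1$ with $v(\partial)=e^{-\lambda\tilde g}$ and
$$v(x)\le e^{\lambda\tilde c(x)}\sum_yp(x,y)v(y),\qquad x\in E.$$
The constraints with $c(x)>g$ can be dropped, because the largest solution is at least $e^{-\lambda\tilde g}$ in any case. Thus a linear program yields $\tilde A(\lambda,g)$ in polynomial time.

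The policy $\tilde\sigma$ is defined like $\sigma$, with one change in the runs. It takes the largest retained $\lambda$ for which an admissible arm is in $\tilde A(\lambda,g)$, and plays that arm while it stays in this set. If there is no such $\lambda$, the phase ends. Once a prize exceeds $22\bar t$, the policy finishes the arms in a fixed order. We claim that
$$\mathbb P^{\tilde\sigma}(C>41t)\le3u(t)+\delta,\qquad t>0.\tag{3.7}$$
This is trivial for $t<c_{\min}$ and follows from Markov's inequality for $t>\bar t$.

For the other $t$ we repeat the proof of Theorem 3.5 for the process stopped before the first phase with prize above $22t$. Blocking is defined with $\tilde A$. The potentials and the $\lambda_j$ are defined for the costs $\eta c$ and the threshold $\eta t$, so that Lemma 3.4 reads $\Phi_0^\lambda\le(1+e^{\lambda\eta t})u(t)$.

Step 1 also holds for an incomplete round. Step 2 holds with the true costs in the weights, because $c\le\tilde c\le\eta c$ and $\tilde g\le g$. A state outside $\tilde A(\lambda,g)$ has grade at least $\min\{g/\eta,2\eta t\}$. So Step 3 holds under the condition $D_\lambda\ge2\eta^2t$.

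Suppose that $C>41t$ and $D_\theta<2\eta^2t$. If the process was stopped early, its last phase had a prize above $11t$, finished no arm and was not blocked. That phase cost more than $44t$. In any case the stopped cost exceeds $41t$, and hence $W_\theta\ge(20.5-14\eta^2)t\ge6\eta t$.

We now carry out Step 4 only up to the first $J$ with $e^{-6\lambda_J\eta t}\le\delta$. All pairs $(\lambda_j,g)$ with $j\le J$ and $g\le22t$ are retained. The event which remains has probability at most $\delta$. This proves (3.7).

Since $C\le\bar C$, the term $\delta$ in (3.7) can be replaced by $\min\{\delta,\mathbb E\bar C^2/(41t)^2\}$. Integration gives, for $s\ge0$ and $\pi\in\Pi$,
$$\mathbb E^{\tilde\sigma}[(C-41s)^+]\le123\,\mathbb E^\pi[(C-s)^+]+(1-\tau_0)c_{\min}.$$
The statement follows from (2.1) and $C\ge c_{\min}$. □

**Remark 3.8.** It is essential that the cost of a play is known before it is made. Suppose that either of two arms ends the process at its first play. One costs 1. The other costs $M$ with probability $M^{-2}$, and $1/M$ otherwise. Then every policy loses a factor of order $M$, either for $\tau$ near 0 or for $\tau$ near 1.

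## 4. Approximate Solution of the Problem with One Target

In this section the process ends when the first arm finishes, as in Dumitriu et al. (2003). Here the factor 3 in the probability can be removed. We use the budget variable of Bäuerle & Ott (2011), but attach one to each arm.

Fix $b>0$. The extended state of an arm is $y=(x,s)$, where $s$ starts at $b$ and decreases by the costs paid for this arm. We call $y$ *playable* if $c(x)\le s$. For $\lambda\ge0$ put $h_\lambda(y):=1$ if $y$ is not playable. Otherwise put $h_\lambda(y):=\min\{1,r_\lambda(y)\}$, where
$$r_\lambda(x,s):=e^{\lambda c(x)}\sum_{x'\in E}p(x,x')\,h_\lambda(x',s-c(x)).$$
This recursion is finite. By induction $r_0(y)\le1$, and $\lambda\mapsto r_\lambda(y)$ either vanishes identically or increases continuously and strictly to infinity. Let $I(y):=\infty$ in the first case. In the second case let $I(y)$ be the root of $r_\lambda(y)=1$. Put $I(y):=0$ if $y$ is not playable.

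A *$b$-phase* consists of runs. In a run, a playable arm with the largest index $I$ is played as long as it is playable and its index is at least the starting value. New runs are started while the cost of the phase is below $b$ and some arm is playable. A run costs at most $b$, so the phase costs at most $2b$.

**Lemma 4.1.** *For $0<t\le b$, a $b$-phase finishes an arm at cost at most $t+b$ with probability at least $1-u(t)$.*

*Proof.* If an initial index is infinite, the first run finishes its arm surely. Otherwise give each arm a *label*, namely the smallest index it has had so far. Define a measure $\mathbb Q$ under which an arm in a playable state $y=(x,s)$ with label $\lambda$ moves to $y'=(x',s-c(x))$, $x'\in E$, with probability
$$e^{\lambda c(x)}p(x,x')\,h_\lambda(y')/h_\lambda(y).$$
These probabilities sum to 1 because $\lambda\le I(y)$. No arm ever finishes under $\mathbb Q$.

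When a label drops, $h$ equals 1 at the new state for both the old and the new label. So the factors $h$ telescope. For a deterministic policy and a history $\omega$ of playable moves without a finish, we obtain
$$\mathbb Q(\omega)\le e^{L(\omega)}\,\mathbb P(\omega),\qquad L:=\sum_{\text{plays}}\text{label}\cdot\text{cost}.\tag{4.1}$$
Equality holds if at the end of $\omega$ the label of each arm equals its index.

Under $\mathbb Q$ draw the paths of all arms in advance. Let $L^*$ be the largest value of $L$ over all choices of initial segments with total cost at most $t$. Stop an arbitrary deterministic policy $\pi$ just before its cost would exceed $t$. Then (4.1) gives $\mathbb P^\pi(C>t)\ge\mathbb E_{\mathbb Q}[e^{-L^*}]$. Randomized policies are mixtures of deterministic ones, so $u(t)\ge\mathbb E_{\mathbb Q}[e^{-L^*}]$.

Now stop the $b$-phase after the first run which brings its cost to $t$ or more, or when no arm is playable. The cost is then at most $t+b$. After each run all labels equal the current indices, so (4.1) is an equality.

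Every play which has been made has a label at least as large as that of every play which has not. Moreover the cost is at least $t$, unless all plays have been made. Hence $L\ge L^*$. The probability of no finish is $\mathbb E_{\mathbb Q}[e^{-L}]\le u(t)$. □

Let $\sigma_1$ perform $b_j$-phases with $b_j:=c_{\min}q^j$, $j=0,1,\dots$, and $q:=1+\sqrt2$. Each phase starts from the current states with fresh budgets.

**Theorem 4.2.** *For the problem with one target it holds that:*

a) $\mathbb P^{\sigma_1}\big(C>(4+2\sqrt2)t\big)\le u(t)$ *for all $t>0$. Hence $\sigma_1$ minimizes every $VaR_\tau$ and every $AVaR_\tau$ up to the factor $4+2\sqrt2$.*

b) *For every $\kappa<4$ there is an instance in which no policy minimizes $AVaR_\tau$ up to the factor $\kappa$ for all $\tau$.*

*Proof.* a) We may assume $t\ge c_{\min}$. Let $j$ be minimal with $b_j\ge t$, so that $b_j\le qt$. Let $u'(t)$ be the benchmark for the states at the start of phase $j$, with $u'(t):=0$ if the process has ended.

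From these states any $\pi\in\Pi$ can be imitated by reading off, at no cost, the transitions which have already been observed. On every path this costs no more than $\pi$. Hence $\mathbb E[u'(t)]\le u(t)$. By Lemma 4.1, outside an event of probability at most $u(t)$,
$$C\le2\sum_{i<j}b_i+t+b_j\le\Big(\frac{2q}{q-1}+1+q\Big)t=(4+2\sqrt2)t .$$

b) We may assume $\kappa\ge1$. Choose $a>1$ with $\kappa':=\kappa a^2<4$. There are arms $0,\dots,n$. Arm $j$ costs $a^j$ and finishes with probability $1-\varepsilon^{2^j}$ if $j<n$, and surely if $j=n$. An arm which fails turns into a copy of arm $n$.

A deterministic policy is one of finitely many, say $M$, sequences of arms. So a given policy follows some fixed sequence with probability at least $1/M$. Let $S(j)$ be the cost of this sequence up to and including its first play of cost at least $a^j$.

With $1-\tau_j:=\varepsilon^{2^j-1}/M$, the policy has $AVaR_{\tau_j}\ge S(j)$. Playing arm $j$ and then arm $n$ gives $AVaR_{\tau_j}\le a^j+Ma^n\varepsilon\le a^{j+1}$ for small $\varepsilon$. A policy with factor $\kappa$ therefore satisfies $S(j)\le\kappa a^{j+1}$ for all $j$.

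Consider the plays of the sequence which cost more than all earlier ones. Let $0=s_0<s_1<\dots<s_m$ be the partial sums of their costs. Then $s_m\ge a^n$, $s_1\le\kappa'$, and $s_{i+1}\le\kappa'(s_i-s_{i-1})$ for $1\le i<m$. The ratios $\rho_i:=s_{i+1}/s_i>1$ satisfy $\rho_1\le\kappa'$ and
$$\rho_i\le\kappa'(1-1/\rho_{i-1})\le\tfrac{\kappa'}4\,\rho_{i-1}.$$
So $m$ and $s_m$ are bounded in terms of $\kappa'$ alone. This is a contradiction for large $n$. □

## 5. The Discounted Problem

Consider again one target, and let $\beta\in(0,1)$. For the expected cost it makes no difference whether the play at time $n=0,1,\dots$ is weighted by $\beta^n$, or the process is ended with probability $1-\beta$ after each play. The second model is covered by Sections 3 and 4. We show that for the $AVaR_\tau$ the first one is much harder. We use the fact that a minimum set cover cannot be approximated within any constant factor in polynomial time unless P = NP, see Dinur & Steurer (2014).

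**Theorem 5.1.** *Let $\kappa\ge1$. Unless P = NP, there is no deterministic polynomial-time algorithm which, given rational data, $\beta$, $\tau$ and a history, returns the next arm of a policy minimizing the $AVaR_\tau$ of the discounted cost up to the factor $\kappa$.*

*Proof.* Suppose that such an algorithm exists. Let $S_1,\dots,S_m\subset\{1,\dots,n\}$ contain a cover of size $q$. We construct a cover of size at most $10\kappa q$ in polynomial time. This suffices, since all values of $q$ can be tried. The case $q\le10\kappa$ is solved by enumeration, so let $q>10\kappa$.

*The instance.* Put $\beta:=1-1/(2m)$, $N:=(m+1)qn$ and $\ell:=2mN$. Then $\beta^m\ge1/2$ and $2N\beta^\ell\le1$.

The pairs $(j,e)\in\{1,\dots,q\}\times\{1,\dots,n\}$ are called *blocks* and are numbered $b=0,1,\dots$ in lexicographic order. There are arms $0,\dots,m$. Each passes through one *segment* of $\ell+1$ plays per block and then finishes. Let $t_b:=b(m+1)(\ell+1)$. In block $b$ a *gate* costs $\beta^{-t_b}$ and a *trial* costs $\beta^{-t_b}/q$. All plays not specified below are *fillers* of cost $1/(N(\ell+1))$.

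- Arm 0 carries elements $e_1,\dots,e_q$. Here $e_1=1$, and $e_{j+1}$ is drawn uniformly by its last play in block $(j,n)$. Its segment in block $(j,e)$ begins with a gate if $e=e_j$.
- Arm $i\ge1$ is initially *fresh*. The segment of a fresh arm begins with a trial, which fails with probability $1/2$. A failed trial is followed by a gate, and the arm is *spent* in all later blocks. The segment of a spent arm in block $(j,e)$ begins with a gate if $e\notin S_i$.

Let $1-\tau:=2^{-mqn}n^{-q}$. The instance has polynomial size. Under a deterministic policy every possible history has probability at least $1-\tau$. So the $AVaR_\tau$ is the largest possible discounted cost.

*A policy with cost at most 5.* Work through the blocks in order, so that block $b$ starts at time $t_b$. If some segment of the block consists of fillers only, play it first. Otherwise the block is of the form $(j,e_j)$. In this case play the trials of the fresh arms of a fixed cover of size $q$ until one succeeds, and complete that segment. If all fail, play the segment of arm 0. Afterwards complete the remaining segments.

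The gates and trials of this last part are played at time $t_b+\ell$ or later. Over all blocks they cost at most $2N\beta^\ell\le1$. The fillers cost at most 1. Of the other trials, at most $q$ succeed and at most $q$ fail, so they cost at most 2. The gate of arm 0 is played early at most once, because afterwards all arms of the cover are spent. The total is at most 5. Thus the algorithm pays at most $5\kappa$ on every possible history.

*Extracting a cover.* We run the algorithm and choose the outcomes ourselves. Initially block $(1,e_1)$ is *current*. Trials in the current block fail, and all other trials succeed. Suppose that a gate of the current block $(j,e_j)$ is played. We stop if the sets of the failed arms form a cover or if $j=q$. Otherwise we choose an uncovered element $e_{j+1}$ and make $(j+1,e_{j+1})$ current.

In the current block $b$, arm 0 and all spent arms begin with a gate, and each fresh arm meets a gate after one trial. So no arm passes this block while it is current, and $e_{j+1}$ has not yet been drawn when we choose it. For the same reason, the failed trials and the first gate of block $b$ are played no later than at time $t_b+m$. Their discounted costs are at least $1/(2q)$ each and $1/2$, respectively.

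If we stop in block $(j,e_j)$ with $r$ failed arms, it follows that $j/2+r/(2q)\le5\kappa$. Hence $j<q$, and the failed arms form a cover of size $r\le10\kappa q$. □

## 6. Numerical Example

We illustrate the undiscounted problem with one target and two arms. Arm 1 is a repeated game which costs 1 per play and finishes with probability $1/2$. Arm 2 costs 6 and finishes surely.

A deterministic policy plays arm 1 at most $n$ times and then arm 2. At the level $\tau=1-2^{-j}$ its $AVaR_\tau$ is $j+2+2^{j+2-n}$ if $j\le n$, and $n+6$ otherwise. Randomization does not help, by (2.1). So the optimal value is $\min\{j+2,6\}$.

The Gittins policy has $n=\infty$. Under $\sigma$ all indices vanish for $g\le2$. For $g=4$ only arm 1 has a positive index, and for $g=8$ only arm 2 has an infinite index. Hence $n=16$. The policy $\sigma_1$ plays arm 1 once, twice and five times in its first three phases and then arm 2, so $n=8$.

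| $1-\tau$ | $2^{-1}$ | $2^{-4}$ | $2^{-8}$ | $2^{-16}$ | $2^{-32}$ | $\to0$ |
|---|---|---|---|---|---|---|
| optimal value | 3 | 6 | 6 | 6 | 6 | 6 |
| Gittins policy | 3 | 6 | 10 | 18 | 34 | $\infty$ |
| $\sigma$ | 3.00 | 6.00 | 10.02 | 22 | 22 | 22 |
| $\sigma_1$ | 3.03 | 6.25 | 14 | 14 | 14 | 14 |

TABLE 1. $AVaR_\tau$ of the total cost.

The loss of the Gittins policy grows like $\log\frac1{1-\tau}$. The two new policies pay somewhat more at moderate levels, but their loss stays bounded. The worst-case constants of Theorem 3.5 have not been optimized, and we do not know whether the factor 4 of Theorem 4.2 b) can be attained in polynomial time.
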